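# Deterring Fraud in Electronic Voting Machines with Few Sealed Votes: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study an election with $n$ voters and a fixed number of candidates, in which a *detector* sees only the recorded votes. Vora and Kulkarni showed that deterring an adversary who can rewrite every vote costs a false-alarm probability of $p(1-p)$, where $p$ is its prior probability of winning. We ask how many votes must stay *sealed*, that is, unread and unaltered, before some voting rule makes this cost vanish. The adversary chooses which votes stay sealed, and the detector is never told. For i.i.d. votes with full support and monotone rules, we show that the transition occurs at order $\sqrt n\ln n$. Well below this number, every monotone rule has cost $p(1-p)-o(1)$. Well above it, a deterministic, monotone, neutral and equitable rule deters all candidates at vanishing cost. More generally, suppose that the votes are conditionally independent, with probabilities bounded away from zero, and that the tally can be forecast with mean error $\sigma\ge\sqrt n$. Then $\omega(\sigma\ln n)$ sealed votes suffice, and this order is sharp for a family of priors with a common swing. For uniform votes we also determine the rate at which the cost vanishes, up to logarithmic factors.**

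## I. Introduction

Vora and Kulkarni [1] pose fraud in an electronic voting machine (EVM) as a game. An *adversary* rewrites the recorded votes at no cost. A *detector* reads the record and may scrap the election. The *deterrence threshold* is the least false-alarm probability at which the adversary cannot exceed its prior probability of winning $p$. They find that it equals $p(1-p)$. In a tied race between two candidates, the detector must therefore scrap half of the honest victories of the candidate it wishes to deter.

This value depends on the voting rule only through $p$, because the adversary owns the whole record. An actual election uses many machines, and some may escape the adversary. If nobody knows which ones did, can they still protect the election? How many are needed, and how should the winner be chosen?

We allow the adversary to open and rewrite all but $k$ of the $n$ votes. The remaining votes are *sealed*: it can neither read nor change them. We require the voting rule to be deterministic, public and *monotone*, so that an extra vote never defeats a winner. Without monotonicity, a parity rule would protect a fair two-candidate race with one sealed vote. With monotonicity and no detector, the theorem of Kahn, Kalai and Linial [2] lets an adversary win such a race by rewriting only $o(n)$ votes.

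We find that a detector changes this picture completely. Let $\sigma$ be $\sqrt n$ plus the mean error in forecasting the tally, and put $L=k/(\sigma\ln n)$. For conditionally independent votes with probabilities bounded away from zero, and $L\ge2$, we construct a monotone, neutral and equitable rule with deterrence threshold $O(\ln L/L)$. With independent votes, the adversary may thus rewrite all but $\omega(\sqrt n\ln n)$ of them and gain almost nothing. With high probability, the rule elects a candidate within $k/\ln n$ votes of the plurality leader. Conversely, for i.i.d. votes and for a family of priors with a common swing, every monotone rule has threshold $p(1-p)-o(1)$ when $L\to0$.

The rule is a race. There are several public lists of panels of voters, and the winner is the first candidate to obtain a unanimous panel on every list. The adversary can create unanimous panels, but it cannot suppress those that the sealed votes create by chance. It can therefore influence the race in only two ways: by moving the tally, or by adding unanimous panels. The detector checks both numbers.

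Hypothesis testing against an adversary is studied in [3] and [4]. The design of rules that resist coalitions goes back to Ben-Or and Linial [5]. Ajtai and Linial [6] give rules that resist coalitions of order $n/\ln^2n$, and Chattopadhyay and Gurumukhani [7] recently showed that $o(n)$ players can force some outcome over any alphabet. These coalitions see the honest inputs and face no detector. Our adversary produces the oblivious bit-fixing sources of [8], where monotonicity is not required.

The closest structural result we know is due to Dachman-Soled et al. [9]. They find monotone functions close to bounded functions whose mean is *exactly* unchanged when about $\sqrt n/\ln n$ inputs are fixed, and they show that order $\sqrt n$ cannot be exceeded. We ask for approximate protection and allow almost all inputs to be fixed. Our random panels come from Talagrand's random monotone formula [10], and the use of many random lists is in the spirit of [6]. The converse rests on Friedgut's junta theorem [11].

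Section II formulates the problem. Section III presents the rule and the detector, and Section IV proves the main estimate. Section V gives the converse and shows why both sealing and detection are needed. Section VI concludes.

## II. Problem Formulation

### A. Notation

The candidates form the set $\mathcal C=\{0,\dots,q-1\}$, with $q\ge2$, and the voters are indexed by $\mathbb Z_n$. The *tally* of $y\in\mathcal C^n$ is $N(y)=(N_c(y))_{c\in\mathcal C}$, where $N_c(y)=|\{i:y_i=c\}|$. Its largest entry is $N_{\max}(y)$. We write $a_+=\max\{a,0\}$.

We fix $q$ and $\eta\in(0,1/q]$, and take $n$ sufficiently large in terms of them. The letter $C$ denotes a positive constant that depends only on $q$ and $\eta$ and may change between occurrences.

### B. The game with sealed votes

The true votes are $X\in\mathcal C^n$. Their prior $P_X$ is *admissible* if there is a random state $\Theta$ such that, given $\Theta$, the votes are independent and $\mathbb P(X_i=c\mid\Theta)\ge\eta$ for all $i,c$. The *forecast error* is
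$$\sigma(P_X)=\sqrt n+\mathbb E\,\|N(X)-\mathbb EN(X)\|_\infty .$$
For independent votes, $\sigma(P_X)\le(1+q/2)\sqrt n$.

In a *$k$-attack*, the adversary knows $\Theta$, the voting rule and the detector's strategy. It opens at most $n-k$ votes, adaptively and with private randomness, and then overwrites the opened votes as it likes. The resulting record is $Y$. Opening nothing is also a $k$-attack.

The detector sees only $Y$ and upholds the election with probability $\varphi(Y)$. For a winning set $\mathcal W\subseteq\mathcal C^n$, the probabilities of false alarm and of winning are
$$P_F=\mathbb E[\mathbf 1_{\mathcal W}(X)(1-\varphi(X))],\qquad P_W=\mathbb E[\mathbf 1_{\mathcal W}(Y)\varphi(Y)].$$

*Definition 2.1:* The deterrence threshold $\gamma_k(\mathcal W)$ is the least $P_F$ among detectors for which every $k$-attack has $P_W\le\mathbb P(X\in\mathcal W)$.

With $p=\mathbb P(X\in\mathcal W)$, we have $\gamma_k(\mathcal W)\le\gamma_0(\mathcal W)=p(1-p)$, the value found in [1]. Grouping votes into machines only restricts the adversary. Our upper bounds therefore hold whenever the unopened machines store at least $k$ votes in total.

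### C. Voting rules

A voting rule is a map $f:\mathcal C^n\to\mathcal C$, with winning sets $\mathcal W_c=f^{-1}(c)$. We call it

- *monotone* if switching one vote to the winner does not change the winner;
- *neutral* if it commutes with relabelling the candidates on all strings whose tally has distinct entries (for $q=2$ and odd $n$, this means all strings);
- *equitable* [12] if it is invariant under a transitive group of permutations of the voters.

Let $\gamma_k(f)=\sum_c\gamma_k(\mathcal W_c)$. Since the winning sets are disjoint, this is the least probability of scrapping an honest election at which one detector deters every candidate. Against that detector, no attack improves on honest behaviour by more than $\gamma_k(f)$.

## III. A Rule That Deters Fraud

*Theorem 3.1:* Let $\sigma\ge\sqrt n$ and $k\le n$, and suppose that $L=k/(\sigma\ln n)\ge2$. There is a monotone, neutral and equitable rule $f$ such that, for every admissible prior with $\sigma(P_X)\le\sigma$:

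1) $\gamma_k(f)\le C\ln L/L$;
2) with probability at least $1-C/L$, the winner $f(X)$ has more than $N_{\max}(X)-k/\ln n$ votes.

The rule is read from a public table. A random table of expected size at most $n^{Cn/k}$ works with probability at least $1-e^{-n}$.

In particular, the table has polynomial size when a fixed fraction of the votes is sealed.

### A. The rule

Define
$$M=\lceil L^4\rceil,\quad \epsilon=M^{-1/4},\quad \Delta=\frac{\eta k}{4},\quad w=\Big\lceil\frac{(2q+10)\,n\ln n}{\Delta}\Big\rceil,\quad \zeta=n^{-(2q+10)}.$$
Then $M\le n^2$, $n^{-1/2}\le\epsilon\le1/L$, $w\le C\sqrt n$ and $e^{-w\Delta/n}\le\zeta$.

A *panel* is a $w$-element subset of $\mathbb Z_n$. A uniformly random panel lies inside a given set of $a$ voters with probability $\beta(a)=\binom aw/\binom nw$. For integers $0\le a'\le a\le n$,
$$\beta(a')\le e^{-w(a-a')/n}\beta(a).\tag{1}$$

Put $a_0=\lfloor n/2q\rfloor$. For a tally $N$, define rates and a deadline by
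$$\lambda_c=n\beta(\max\{N_c,a_0\}),\qquad\lambda=\max_c\lambda_c=n\beta(N_{\max}),\qquad D=\frac{2\ln M}{\lambda}.$$
Since $N_{\max}-a_0\ge n/2q\ge\Delta$, inequality (1) gives
$$0\le\lambda_c-n\beta(N_c)\le\zeta\lambda.\tag{2}$$
Let $D_*$ be the largest deadline over all tallies.

The *table* consists of $M$ independent lists. Each list is a unit-rate Poisson process on $[0,D_*]$. Each point, called an *entry*, carries an independent uniformly random panel. As $\beta(a_0)\ge(5q)^{-w}$, the expected size of the table is at most $n^{Cn/k}$. The table is drawn once and is known to the adversary.

A panel $B$, or an entry carrying it, *endorses* $c$ in $y$ if some cyclic shift $B+s$ votes unanimously for $c$. Let $T_{j,c}(y)$ be the time of the first entry on list $j$ that endorses $c$, or $\infty$ if there is none. Put
$$T_c(y)=\max_{j\le M}T_{j,c}(y).$$
The winner $f(y)$ is the candidate with the smallest $T_c(y)$. Ties go to the larger tally, and then to the smaller index.

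Switching a vote to $c$ cannot increase $T_c$ or decrease any other $T_{c'}$, and it moves the tally in favour of $c$. Hence $f$ is monotone. It is neutral by construction. It is invariant under cyclic shifts, and therefore equitable.

### B. The detector

Let $K(y)$ be the number of entries, over all lists, that have time at most $D(N(y))$ and endorse some candidate in $y$. Define
$$\kappa(N)=MD\sum_c\lambda_c\le2qM\ln M,\qquad\mathcal A=\{y:K(y)\le\kappa(N(y))+M^{3/4}\}.$$
The detector will scrap every record outside $\mathcal A$.

We compare $f$ with an ideal race. Let $(G_c)_{c\in\mathcal C}$ be independent, each the maximum of $M$ independent unit exponentials. Let $\pi_c(N)$ be the probability that $c$ minimizes $G_c/\lambda_c$. The next result says that, inside $\mathcal A$, the adversary can do little better than choose the tally.

*Proposition 3.2:* There is $\epsilon_1=C\epsilon$ such that, with probability at least $1-e^{-n}$, the table has the following property. For every admissible prior, every $k$-attack, every $c$ and every function $\alpha$ from tallies to $[0,1]$,
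$$\mathbb E\big[\alpha(N(Y))\mathbf 1\{f(Y)=c,\ Y\in\mathcal A\}\big]\le\mathbb E\big[\alpha(N(Y))\pi_c(N(Y))\big]+\epsilon_1,\tag{3}$$
$$\mathbb P(X\notin\mathcal A)\le\epsilon_1.\tag{4}$$

We prove this in Section IV. We also need to know how the ideal race depends on the tally.

*Lemma 3.3:* For any tallies $N,N'$,
$$|\pi_c(N)-\pi_c(N')|\le C\,\frac{w\ln M}{n}\,\|N-N'\|_\infty .$$
Moreover, $\pi_c(N)\le2/M$ if $N_c\le N_{\max}-k/\ln n$.

*Proof:* For $a\ge a_0$ we have $0\le\ln\beta(a+1)-\ln\beta(a)\le w/(a+1-w)\le Cw/n$. Replacing $N$ by $N'$ thus changes each $\ln\lambda_c$ by at most $Cw\|N-N'\|_\infty/n$. Candidate $c$ wins the ideal race when
$$\ln G_c<\ln\lambda_c+\min_{c'\ne c}(\ln G_{c'}-\ln\lambda_{c'}).$$
It therefore suffices to bound the density of $\ln G_c$ by $2\ln M$. Its value at $\ln x$ is $x\,Me^{-x}(1-e^{-x})^{M-1}$. This is always at most $x$, and for $x>2\ln M$ it is at most $xe^{-x/2}\le1$.

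For the second claim, (1) gives $\lambda_c\le\lambda e^{-wk/(n\ln n)}\le\lambda/4$. A candidate with rate $\lambda$ fails to finish by time $D$ with probability at most $Me^{-\lambda D}=1/M$. Candidate $c$ finishes by then with probability at most $(1-M^{-1/2})^M\le1/M$. ∎

*Proof of Theorem 3.1:* Fix a table as in Proposition 3.2. Let $p_c=\mathbb P(f(X)=c)$, and take
$$\varphi(y)=\mathbf 1_{\mathcal A}(y)\,\alpha_{f(y)}(N(y)),\qquad\alpha_c(N)=\min\Big\{1,\frac{(p_c-\epsilon_1)_+}{\pi_c(N)}\Big\}.$$
If $p_c\le\epsilon_1$, candidate $c$ is never upheld. Otherwise (3) bounds its winning probability, under any $k$-attack, by $(p_c-\epsilon_1)+\epsilon_1=p_c$. Thus every candidate is deterred.

Put $\bar\pi_c=\mathbb E\pi_c(N(X))$. Apply (3) with $Y=X$ and $\alpha=1$. Together with (4) and $\sum_cp_c=\sum_c\bar\pi_c=1$, this gives $|p_c-\bar\pi_c|\le q\epsilon_1$. Applying (3) with $\alpha=1-\alpha_c$ now yields
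$$\mathbb E[1-\varphi(X)]\le\epsilon_1+\sum_c\Big(\mathbb E\big(\pi_c(N(X))-p_c+\epsilon_1\big)_++\epsilon_1\Big)\le\sum_c\mathbb E\big|\pi_c(N(X))-\bar\pi_c\big|+C\epsilon .$$
Compare $X$ with an independent copy and use Lemma 3.3. Each term of the last sum is at most $C\sigma w\ln M/n\le C\ln L/L$. This proves 1).

For 2), apply (3) with $Y=X$ and $\alpha(N)=\mathbf 1\{N_c\le N_{\max}-k/\ln n\}$. Sum over $c$, and use (4) and Lemma 3.3. ∎

The detector uses the prior only through the numbers $p_c$. Its randomization is also inessential. Let $\delta=\sqrt{\ln L/L}$, and uphold $y$ exactly when $y\in\mathcal A$ and $\pi_{f(y)}(N(y))\le p_{f(y)}+\delta$. By (3), no attack wins with probability above $p_c+C\delta$. By Markov's inequality and the estimates above, the false-alarm probability is at most $C\delta$. So no trusted coin is needed once the table is published.

## IV. Analysis of the Random Table

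We now prove Proposition 3.2. The adversary chooses its attack after seeing the table, so we need a bound strong enough to survive a union over all attacks.

### A. Reduction to finitely many sources

For $z\in\mathcal C^n$ and $S\subseteq\mathbb Z_n$ with $|S|\ge k$, define a product distribution $\mu_{z,S}$, called a *source*. A coordinate $i\notin S$ equals $z_i$. A coordinate $i\in S$ is uniform with probability $q\eta$, and equals $z_i$ otherwise. There are at most $(2q)^n$ sources.

Condition on $\Theta$, on the adversary's randomness and on the votes it has opened. The unopened votes remain independent, with all probabilities at least $\eta$. Hence the law of $Y$ is a mixture of sources. Likewise, the law of $X$ is a mixture of sources with $S=\mathbb Z_n$. It suffices to prove (3) and (4) for sources.

*Lemma 4.1:* Let $m=n^{q+3}$, and draw $y^1,\dots,y^m$ independently from $\mu_{z,S}$. With probability at least $1-\epsilon$, both of the following hold.

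1) For all $c,c'\in\mathcal C$, $u,v\le m$ and $s\in\mathbb Z_n$ with $(v,s)\ne(u,0)$,
$$|\{i:y^u_i=c,\ y^v_{i+s}=c'\}|\le N_{\max}(y^u)-\Delta.\tag{5}$$
2) If $S=\mathbb Z_n$, each panel endorses a candidate in fewer than $n$ of the $m$ strings.

*Proof:* Let $P_i$ be the law of coordinate $i$, and let $\nu=\max_c\sum_iP_i(c)$. For $i\in S$ we have $P_i(c)\in[\eta,1-\eta]$, so $P_i(c)^2\le P_i(c)-\eta/2$. The variables $y^u_i$ and $y^v_{i+s}$ are independent. Thus the left side of (5) has mean
$$\sum_iP_i(c)P_{i+s}(c')\le\frac12\sum_i\big(P_i(c)^2+P_i(c')^2\big)\le\nu-\frac{\eta k}2 .$$
By the bounded differences inequality, it exceeds $\nu-3\eta k/8$ with probability at most $e^{-\eta^2k^2/(128n)}$. The same bound holds for the event $N_{\max}(y^u)<\nu-\eta k/8$. Since $k\ge2\sqrt n\ln n$, a union bound over polynomially many events proves 1) with failure probability at most $\epsilon/2$.

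If $S=\mathbb Z_n$, a given panel endorses a candidate in a given string with probability at most $qn(1-\eta)^w\le qn\zeta$. It does so in at least $n$ strings with probability at most $(mqn\zeta)^n\le n^{-n}$. There are at most $2^n$ panels, which proves 2). ∎

Call a sample *good* if it satisfies both conclusions. This notion does not involve the table.

### B. Private and shared entries

Fix a good sample. A *witness* for a panel $B$ is a triple $(u,c,s)$ such that $y^u$ equals $c$ on $B+s$. A panel is *shared* if it has at least two witnesses. It is *private to $(u,c)$* if it has exactly one witness, and that witness has the form $(u,c,s)$. We use the same words for entries.

Fix $u$, and evaluate $N,\lambda_c,\lambda,D$ at $y^u$. Distinct witnesses $(u,c,s)$ and $(v,c',s')$ have $(u,s)\ne(v,s')$. By (5) and (1), a random panel has both with probability at most $\zeta\beta(N_{\max})$. The sum of these probabilities over all such pairs is at most $\xi\lambda$, where
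$$\xi=q^2mn\zeta=q^2n^{-q-6}.$$
Consequently, a random panel is shared and has a witness in $y^u$ with probability at most $\xi\lambda$. By (2), the probability $\lambda'_c$ that it is private to $(u,c)$ satisfies
$$\lambda_c-2\xi\lambda\le\lambda'_c\le\lambda_c.\tag{6}$$

Let $b_u$ be the number of shared entries that have time at most $D(N(y^u))$ and a witness in $y^u$.

*Lemma 4.2:* Conditionally on all shared entries, the pairs $(f(y^u),K(y^u))$, $u\le m$, are independent. Under this conditioning,
$$\mathbb P\big(f(y^u)=c,\ y^u\in\mathcal A\big)\le\pi_c(N(y^u))+C\epsilon,$$
and $\mathbb P(y^u\notin\mathcal A)\le C\epsilon$ whenever $b_u=0$.

*Proof:* Entries whose panels lie in disjoint classes form independent Poisson processes. The pair for $y^u$ depends only on the shared entries and on the entries private to some $(u,c)$. This gives the independence.

Fix $u$. The entries on list $j$ that are private to $(u,c)$ have rate $\lambda'_c$. Add independent points to obtain $Mq$ independent Poisson processes on $[0,\infty)$, with rates $\lambda_c$. Let $\tau_{j,c}$ be their first points, and put $\tau_c=\max_j\tau_{j,c}$. Then $c$ minimizes $\tau_c$ with probability $\pi_c(N)$. The total number $K^\circ$ of their points in $[0,D]$ is Poisson with mean $\kappa$.

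We exclude two events. The first is that some added point falls in $[0,D]$. By (6), its probability is at most $4qM\xi\ln M\le\epsilon$. The second is that $|K^\circ-\kappa|>M^{3/4}$. By Chebyshev's inequality, its probability is at most $2qM^{-1/2}\ln M\le C\epsilon$.

Outside these events, $K(y^u)=K^\circ+b_u$. Thus $y^u\in\mathcal A$ if $b_u=0$, and $y^u\notin\mathcal A$ if $b_u>2M^{3/4}$. It remains to prove the first bound when $b_u\le2M^{3/4}$.

In that case, the entries counted by $b_u$ lie on a set $\mathcal J$ of at most $2M^{3/4}$ lists, fixed by the conditioning. We exclude two more events. The first is that, for some $c'$, the list maximizing $\tau_{j,c'}$ belongs to $\mathcal J$. That list is uniformly distributed, so the probability is at most $2q\epsilon$. The second is that $\min_{c'}\tau_{c'}\ge D$, which has probability at most $Me^{-\lambda D}=1/M$.

Outside all four events, $\min\{T_{j,c'},D\}\le\min\{\tau_{j,c'},D\}$ for every $j$ and $c'$, with equality for $j\notin\mathcal J$. Since the maximizing list is outside $\mathcal J$,
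$$\min\{T_{c'},D\}=\min\{\tau_{c'},D\}\qquad\text{for every }c'.$$
The $\tau_{c'}$ are almost surely distinct, and the smallest is below $D$. Hence $f(y^u)$ is the winner of the ideal race. ∎

### C. A bound for all attacks at once

*Proof of Proposition 3.2:* Fix a source $\mu$. We consider two kinds of test functions, both with values in $[-1,1]$. For a candidate $c$ and a set $\mathcal R$ of tallies, take
$$g(y)=\mathbf 1\{N(y)\in\mathcal R\}\big(\mathbf 1\{f(y)=c,\ y\in\mathcal A\}-\pi_c(N(y))\big).$$
If $S=\mathbb Z_n$, take also $g(y)=\mathbf 1\{y\notin\mathcal A\}$. We claim that, for every good sample,
$$\mathbb P_{\rm table}\Big(\frac1m\sum_{u}g(y^u)>C\epsilon\Big)\le2e^{-n^q}.\tag{7}$$

For the first kind, condition on the shared entries. By Lemma 4.2, the summands are independent with means at most $C\epsilon$. By Hoeffding's inequality, their average exceeds its mean by $\epsilon$ with probability at most $e^{-m\epsilon^2/2}\le e^{-n^q}$.

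For the second kind, consider the shared entries counted by at least one $b_u$. Their number is Poisson with mean at most $2mM\xi\ln M\le1$. It is therefore below $n^q$, except with probability $1/(n^q)!\le e^{-n^q}$. In that case, part 2) of Lemma 4.1 shows that $b_u>0$ for at most $n^{q+1}=m/n^2$ indices $u$. Lemma 4.2 and Hoeffding's inequality again give (7).

Now average (7) over the sample and apply Markov's inequality. Outside a set of tables of probability $2e^{-n^q}/\epsilon$, the chance that the sample is good and its average exceeds $C\epsilon$ is at most $\epsilon$. The sample is not good with probability at most $\epsilon$. As $\mathbb E_\mu g$ is the expectation of the sample average, we obtain $\mathbb E_\mu g\le(C+2)\epsilon$ for these tables.

There are at most $(n+1)^{q-1}$ tallies. The number of pairs $(\mu,g)$ is thus at most $(2q)^n(q\,2^{(n+1)^{q-1}}+1)=e^{o(n^q)}$. By a union bound, the estimate holds for all pairs with probability at least $1-e^{-n}$. Finally, take mixtures of sources and write $\alpha=\int_0^1\mathbf 1\{\alpha>t\}\,dt$. This gives (3) and (4). ∎

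## V. Limits of Deterrence

### A. Too few sealed votes

Let $\theta$ be a distribution on $\mathcal C$ with all probabilities at least $2\eta$, and let $0\le r\le n/\ln n$. Define the prior $P_{\theta,r}$ as follows. The state $\Theta$ is uniform on $[0,r/n]$. Given $\Theta=t$, the votes are i.i.d. with law $\theta_t=(1-t)\theta+t\delta_0$, where $\delta_0$ is the point mass at candidate $0$.

Thus $\Theta$ is a common swing, and $r=0$ is the i.i.d. model of [1]. This prior is admissible. Conditioning on $\Theta$ shows that its forecast error is within a constant factor of $\max\{r,\sqrt n\}$.

*Theorem 5.1:* Let the prior be $P_{\theta,r}$, with forecast error $\sigma$, and put $L=k/(\sigma\ln n)$. Let $\mathcal W$ be the winning set of candidate $0$ under any monotone rule, with $p=\mathbb P(X\in\mathcal W)>0$.

1) Put $\delta=C(L+n^{-1/4})$. One $k$-attack achieves $P_W\ge1-(P_F+\delta)/p$ against every detector. Consequently,
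$$\gamma_k(\mathcal W)\ge p(1-p)-\delta .$$
2) Suppose that $r=0$, $L\ge2$, $k\le\eta n/4$ and $p\in[p_0,1-p_0]$ for a fixed $p_0>0$. Then, for large $n$,
$$\gamma_k(\mathcal W)\ge\frac1{C'L\sqrt{\ln L}},$$
where $C'$ depends only on $q,\eta,p_0$.

A coordinate is *pivotal* for a Boolean function at a string if changing that coordinate alone can change the value. We use Friedgut's theorem in the following form [11], [13, Sec. 10.3]. Let the coordinates be i.i.d. on $\mathcal C$, with all probabilities at least $\eta$. Suppose that a Boolean function has $I$ pivotal coordinates in expectation. Then, for each $\varepsilon\in(0,1]$, it agrees with a Boolean function of at most $\exp(CI/\varepsilon)$ coordinates, except with probability $\varepsilon$.

We also need a simple attack.

*Lemma 5.2:* Let the votes be independent. Suppose that $h\in[0,1]$ is determined by the transcript of a procedure that reads at most $n-k$ votes, possibly adaptively. Then $\gamma_k(\mathcal W)\ge\operatorname{Cov}(h,\mathbf 1_{\mathcal W})$.

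*Proof:* We may assume $\mathbb Eh>0$. The adversary samples a transcript from its law reweighted by $h$, and writes it into the votes concerned. Then
$$P_W=\frac{\mathbb E[h\varphi\mathbf 1_{\mathcal W}]}{\mathbb Eh}\ge\frac{\mathbb E[h\mathbf 1_{\mathcal W}]-P_F}{\mathbb Eh}.$$
Requiring $P_W\le\mathbb P(X\in\mathcal W)$ gives the claim. ∎

*Proof of Theorem 5.1:* Let $I(t)$ be the expected number of pivotal voters for $\mathbf 1_{\mathcal W}$ under $\theta_t$. By monotonicity, a pivotal voter puts the string in $\mathcal W$ by voting $0$, and takes it out by some other vote. Hence
$$\frac{d}{dt}\mathbb P_t(\mathcal W)\ge\eta I(t),\qquad\operatorname{Cov}_t\big(\mathbf 1_{\mathcal W},\mathbf 1\{X_i=0\}\big)\ge\eta^2\,\mathbb P_t(i\text{ is pivotal}).\tag{8}$$
Summing the second inequality gives $\eta^2I(t)\le\operatorname{Cov}_t(\mathbf 1_{\mathcal W},N_0)\le\sqrt n/4$. For $r>0$, integrating the first gives $\mathbb EI(\Theta)\le n/(\eta r)$. Therefore
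$$\bar I:=\mathbb EI(\Theta)\le Cn/\sigma .$$

1) We may assume $k\ge n^{1/4}$, since an attack for $\lceil n^{1/4}\rceil$ serves for every smaller $k$. We may also assume $\rho:=4k/n\le\eta$. Otherwise $L\ge1/C$, and the claim is trivial once $\delta\ge1$.

Given $\Theta=t$, the adversary simulates an election $X'$. It draws an independent copy $\Theta'$ of the state. It puts each voter in a set $F$ independently with probability $\rho$. It draws $X'_i$ from $\theta_t$ for $i\in F$, and from $(\theta_{\Theta'}-\rho\theta_t)/(1-\rho)$ for $i\notin F$. Given $(\Theta,\Theta')$, the simulated votes are i.i.d. with law $\theta_{\Theta'}$. So $X'$ has law $P_{\theta,r}$ and is independent of $\Theta$.

Fixing $X'$ outside $F$ turns $\mathbf 1_{\mathcal W}$ into a function of the votes in $F$. Let $I_F$ be its expected number of pivotal coordinates under $\theta_t$. Whether $i$ is pivotal depends only on the other votes, so $\mathbb EI_F=\rho\bar I$. By Friedgut's theorem, there is a set $J\subseteq F$ with $|J|\le k$ whose votes determine this function up to error $CI_F/\ln k$. The set $J$ is chosen without looking at the votes in $F$.

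Let $\mathcal G=(\Theta,\Theta',F,X'_{F^c},X'_J)$ and $g=\mathbb P(X'\in\mathcal W\mid\mathcal G)$. Then
$$\mathbb E[g(1-g)]\le\frac{C\rho\bar I}{\ln k}\le CL.\tag{9}$$
The event $\mathcal E=\{|F|\ge2k\}$ has probability at least $1-e^{-k/2}$, by the Chernoff bound.

The attack draws $\mathcal G$ conditionally on the true state and on $X'\in\mathcal W$. Since $\mathbb E[g\mid\Theta]=p$, this reweights the law of $\mathcal G$ by $g/p$. On $\mathcal E$, it overwrites every vote outside $F\setminus J$ with its simulated value, which leaves at least $k$ votes sealed. Off $\mathcal E$, it opens nothing.

Given $\mathcal G$, the true votes in $F\setminus J$ have the same law as the simulated ones. Thus
$$pP_W\ge\mathbb E[\mathbf 1_{\mathcal E}\,g\,\mathbf 1_{\mathcal W}(X')\varphi(X')]\ge\mathbb E[\mathbf 1_{\mathcal E}g^2]-P_F\ge p-\mathbb E[g(1-g)]-e^{-k/2}-P_F.\tag{10}$$
Together with (9), this proves 1).

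2) We may assume $\gamma_k(\mathcal W)<p(1-p)/2$. By (10) and the first inequality in (9),
$$I(0)\ge\frac{n\ln k}{C'k}\ge\frac{\sqrt n}{C'L},$$
where $C'$ may change between occurrences. Let $S$ consist of the $\lceil n/2\rceil$ voters most likely to be pivotal, and put
$$V=n^{-1/2}\sum_{i\in S}\big(\mathbf 1\{X_i=0\}-\theta(0)\big).$$
By (8), $\operatorname{Cov}(V,\mathbf 1_{\mathcal W})\ge1/(C'L)$.

Let $V_b$ be $V$ clipped to $[-b,b]$, with $b\ge1$. Hoeffding's inequality gives $\mathbb E|V-V_b|\le e^{-2b^2}$. Taking $b$ to be a large enough multiple of $\sqrt{\ln L}$ therefore preserves half of the covariance bound. Apply Lemma 5.2 with $h=(V_b+b)/(2b)$. ∎

For every prior $P_{\theta,r}$, the two theorems give opposite conclusions on the two sides of $k\asymp\sigma\ln n$. Uniform votes give the following statement.

*Corollary 5.3:* Let the votes be i.i.d. uniform, so that $\sigma=\sigma(P_X)$ has order $\sqrt n$, and put $L=k/(\sigma\ln n)$. Let $\Gamma$ be the least value of $\gamma_k(f)$ over monotone, neutral and equitable rules. As $n\to\infty$,
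$$\Gamma\to1-\frac1q\ \text{ if }L\to0,\qquad\Gamma\to0\ \text{ if }L\to\infty.$$
If $L\ge2$ and $k\le n/(8q)$, then
$$\frac1{CL\sqrt{\ln L}}\le\Gamma\le\frac{C\ln L}{L}.$$

*Proof:* The entries of the tally are distinct with probability $1-o(1)$. Every neutral rule therefore has $p_c=1/q+o(1)$. Apply Theorem 3.1, and apply Theorem 5.1 to each candidate, with $\eta=1/(2q)$. ∎

### B. The roles of the rule, the detector and the seal

The positive result fails if we keep plurality, remove the detector, or let the adversary read the sealed votes.

*Proposition 5.4:* Let $q=2$, let $n$ be odd and let the votes be i.i.d. uniform. Let $\mathcal W$ be a candidate's winning set, with $p=\mathbb P(X\in\mathcal W)$ bounded away from zero.

1) Under plurality, if $k/n\to a<1$, then $\liminf\gamma_k(\mathcal W)\ge\frac1{2\pi}\arcsin\sqrt{1-a}$. In particular, $\gamma_k(\mathcal W)\to1/4$ if $k=o(n)$.
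2) Under any monotone rule with no detector, an adversary that opens $\omega(n/\ln n)$ votes can win with probability $1-o(1)$.
3) Under any rule, an adversary that reads all votes and overwrites $\omega(n/\ln n)$ of them has deterrence threshold $p(1-p)-o(1)$.

*Proof:* For 1), apply Lemma 5.2 with $h$ the indicator that the candidate leads among $n-k$ fixed voters. The two normalized margins converge to Gaussians with correlation $\sqrt{1-a}$. The covariance of their positivity indicators is $\frac1{2\pi}\arcsin\sqrt{1-a}$.

For the other parts we use the following consequence of [2], also recalled in [7]. For fixed $\delta>0$ and any $\mathcal B\subseteq\{0,1\}^n$ of probability at least $\delta$, some set of $O(n/\ln n)$ coordinates can move $X$ into $\mathcal B$ with probability at least $1-\delta$.

For 2), take $\mathcal B=\mathcal W$. By monotonicity, it suffices to set all these votes to the candidate.

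For 3), suppose that $P_F\le p(1-p)-4\delta$, so that $\mathbb E[\varphi\mathbf 1_{\mathcal W}]\ge p^2+4\delta$. Then $\mathcal B=\{y\in\mathcal W:\varphi(y)\ge p+2\delta\}$ has probability at least $2\delta$. The adversary wins with probability at least $(p+2\delta)(1-\delta)>p$, and is not deterred. ∎

## VI. Conclusion

We determined how many votes must escape an adversary before a monotone voting rule can be protected from the recorded votes alone. For i.i.d. votes the transition is at order $\sqrt n\ln n$. With a common swing, it is at the forecast error times $\ln n$. Below the transition, the threshold $p(1-p)$ of [1] persists for every monotone rule. Above it, a monotone, neutral and equitable rule deters every candidate with vanishing probability of false alarm.

The results are asymptotic, and we have not optimized the constants. The rule may depart from plurality in close races, and Proposition 5.4 shows that some departure is unavoidable. As in [1], an adversary can still cause an election to be scrapped. It remains open to close the logarithmic gap in Corollary 5.3 and to replace the random table by an explicit one.
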